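# Minimax Guarantees for Misspecified Density Estimation via Fitted Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric models, from logistic regression to physics simulators, are routinely fitted to data that they do not describe exactly. When a regular model with $d$ parameters is correct, the optimal excess log-loss from $n$ observations is asymptotic to $d/(2n)$. When the data distribution is arbitrary, the optimal excess log-loss has, to our knowledge, been determined only for special models. We determine it for regular models on compact convex parameter sets, and show that it is still $d/(2n)$. We also prove that its optimal $(1-\delta)$-quantile is asymptotic to $\chi^2_d(\delta)/(2n)$ whenever $\log(1/\delta)=o(n)$. No moment, density or tail condition is placed on the responses. The estimator follows offline domain randomization (Fickinger et al., 2026): it fits a distribution over parameters by mixture likelihood. This distribution either collapses to a point and behaves like an efficient estimator, or already predicts as well as the best member of the model. For models with bounded scores, the constant $d/2$ is also attained from a single dependent trajectory, with no mixing-time factor.

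## 1 Introduction

Likelihood-based prediction is used throughout regression, classification and simulator calibration, and its classical theory is exact. If the data follow a regular model with $d$ parameters, the excess log-loss of maximum likelihood is approximately $\chi^2_d/(2n)$. No method does better in the minimax sense (van der Vaart, 1998).

Models are rarely correct, however. The natural goal is then to predict nearly as well as the best member of the model, whatever the data distribution. For maximum likelihood, $d$ is replaced by $\operatorname{tr}(H^{-1}J)$, where $H$ is the Hessian of the risk and $J$ is the second moment of the score (White, 1982). This trace can be arbitrarily large. In some regular models, every estimator that stays inside the model has worst-case excess risk of order at least $n^{-1/2}$.

*Improper* estimators, which may leave the model, can avoid this. General constructions give the rate $d\log n/n$. Mourtada and Gaïffas (2022) removed the logarithm, in expectation, for the Gaussian linear and logistic models. They left open the treatment of other models and guarantees with exponentially small failure probability. Two questions therefore remain for a general regular model: (i) what is the exact worst-case price of misspecification, and (ii) how does it depend on the confidence level?

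We answer both with an idea from sim-to-real transfer. *Offline domain randomization* (ODR) pretends that the parameter is redrawn for each observation, and fits its distribution by maximum likelihood. Fickinger et al. (2026) prove that the fit collapses to a point mass when the model is correct. We use this in the opposite direction. If the fit collapses, it certifies the one consequence of correctness that efficient prediction needs. If it does not collapse, its gain over the model pays for the estimation error.

**Our Contributions:**

- **Expected excess risk (Section 4).** The minimax expected excess log-loss under arbitrary misspecification is $(1+o(1))\,d/(2n)$.
- **High-probability guarantees (Section 5).** The minimax $(1-\delta)$-quantile is $(1+o(1))\,\chi_d^2(\delta)/(2n)$ throughout the range $\log(1/\delta)=o(n)$.
- **Assumptions and relaxations (Section 6).** Our assumptions follow from classical conditions on the model. Proper estimators and Bayesian prediction can both fail at order $n^{-1/2}$. Redrawing the parameter once per block extends the expected-risk bound to dependent data.

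## 2 Related Works

**Misspecified prediction.** Progressive mixtures attain $O(d\log n/n)$ in expectation (Barron, 1987; Catoni, 2004; Foster et al., 2018). Van der Hoeven et al. (2023) give high-probability bounds with logarithmic factors.

Mourtada and Gaïffas (2022) is the closest work. They find the exact minimax expected risk for Gaussian location. They also obtain twice the well-specified minimax risk for Gaussian linear regression, and $O((d+B^2R^2)/n)$ for logistic regression with parameter radius $B$ and covariate radius $R$. Their bounds hold at every $n$ and their estimators are cheap. Ours are asymptotic, but they cover general models and have the optimal constant both in expectation and in deviation.

At a *fixed* regular data distribution, Bayesian prediction already has expected excess risk about $d/(2n)$ (Shimodaira, 2000; Fushiki, 2005). Section 6.2 shows that this is not uniform. Feder and Polyanskiy (2021) prove that misspecification has asymptotically no effect on cumulative regret for Gaussian location. Vituri and Feder (2024) express the batch minimax risk as a constrained capacity and study it on finite alphabets.

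**Fitting a distribution over parameters.** Mixture maximum likelihood goes back to Kiefer and Wolfowitz (1956), and its first-order condition to Lindsay (1983). Tiboni et al. (2023) apply it to simulators, and Fickinger et al. (2026) prove its consistency in that setting. Masegosa (2020) and Morningstar et al. (2022) advocate related objectives under misspecification. Chesher (1984) observed that the score for parameter heterogeneity is White's information-matrix statistic.

**Techniques we borrow.** Our variance penalty and its analysis adapt $Q$-aggregation (Lecué and Rigollet, 2014) and offset processes (Liang et al., 2015). Padding a density by a quadratic factor appears in Grünwald and Kotłowski (2010). Enlarging a model to profit from its misfit appears in Takeuchi and Barron (1998). Truncation tuned to the confidence level follows Catoni (2012).

**Dependent data.** In misspecified least squares with Markovian data, estimating the best parameter costs a factor of the mixing time (Nagaraj et al., 2020). Sharp bounds for empirical risk minimization involve a long-run variance (Ziemann et al., 2024). Averaging sequential predictors avoids mixing assumptions at the price of a logarithm (Han et al., 2023). We use the same averaging within a block.

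## 3 Problem Setup and Fitted Randomization

**Conditional models.** An observation is a pair $x=(z,y)$. The model is a family of strictly positive conditional densities $p_\theta(x)=p_\theta(y\mid z)$ with respect to a $\sigma$-finite measure $\nu$, indexed by $\theta\in\Theta\subset\mathbb R^d$. For a simulator, $z$ is a state–action pair and $y$ is the next state. Ordinary density estimation is the case where $z$ takes one value.

**Data distributions.** Fix a nonempty set $\mathcal D$ of laws for $z$. Let $\mathcal P$ contain *all* laws of $x$ whose $z$-marginal belongs to $\mathcal D$. In ordinary density estimation, $\mathcal P$ contains every distribution. We observe $n$ independent draws from $P\in\mathcal P$. We write $Pf$ for the mean of $f$ and $P_nf$ for its sample average.

**Excess risk.** For any conditional density $q$, define
$$\mathcal E_P(q)=\sup_{\theta\in\Theta}P\log\frac{p_\theta}{q}.$$
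An integral is $+\infty$ if its positive part diverges. The minimax expected risk and the minimax quantile are
$$\mathcal R_n=\inf_{\hat p}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat p),\qquad
\mathcal R_{n,\delta}=\inf\Big\{u:\ \exists\,\hat p,\ \sup_{P\in\mathcal P}\Pr\big(\mathcal E_P(\hat p)>u\big)\le\delta\Big\}.$$

**Fitted randomization.** For a distribution $G$ on $\Theta$, let $q_G=\int p_\theta\,G(d\theta)$, and let $\operatorname{Var}(G)$ be the trace of its covariance. ODR maximizes $P_n\log q_G$ over Gaussian $G$.

The following formal calculation is motivation only. By the Gaussian identity $\nabla_\Sigma q=\frac12\nabla_\theta^2q$, randomizing the best parameter with a small covariance $\Sigma$ changes the population log-likelihood by about
$$\tfrac12\operatorname{tr}\big(\Sigma(J-H)\big).$$
Collapse to $\Sigma=0$ therefore forces $J\preceq H$, and hence $\operatorname{tr}(H^{-1}J)\le d$.

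Making this uniform in $P$ requires handling separated maxima, rare observations with large scores, and data that do not identify $\theta$. We allow arbitrary $G$ for the first, and add one correction for each of the other two.

## 4 Expected Excess Risk of Fitted Randomization

### 4.1 Technical Assumptions

The assumptions concern only the model and $\mathcal D$.

**Assumption 1 (Regularity).** The set $\Theta$ is compact and convex with nonempty interior. For every $x$, the map $\theta\mapsto\log p_\theta(x)$ is continuously differentiable on $\Theta$.

Write
$$s_\theta=\nabla_\theta\log p_\theta,\qquad M=\sup_\theta|s_\theta|,\qquad \bar p=\sup_\theta p_\theta,\qquad \underline p=\inf_\theta p_\theta.$$
A measurable set $E$ of observations is a *core* if the functions $\theta\mapsto s_\theta(x)$, $x\in E$, are uniformly bounded and equicontinuous. Finite unions of cores are cores. Each core has finite constants $L_E,R_E\ge1$ such that $M\le L_E$ and $\bar p\le R_E\,\underline p$ on $E$.

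**Assumption 2 (Envelope).** The quantity
$$\eta_E=\sup_{\mu\in\mathcal D}\int_{E^c}M^2\,\bar p\;d\nu\,d\mu$$
can be made arbitrarily small by the choice of a core $E$.

**Assumption 3 (Identifiability).** There is $c_{\rm id}>0$ such that, for all $\mu\in\mathcal D$ and $\theta,\theta'\in\Theta$,
$$\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,d\nu\,d\mu\ge c_{\rm id}|\theta-\theta'|^2.$$

For a single $\mu$, the last two assumptions hold if $\int M^2\bar p<\infty$, the model is identifiable, and its Fisher information is nonsingular (Section 6.1).

Finitely many sets suffice to witness identifiability.

**Lemma 1 (Witness Sets).** There are a core $E_0$, finitely many sets $S_j\subseteq E_0$, and constants $b,c>0$ such that:

1. $\int_{S_j}\underline p\,d\nu\,d\mu\ge8b$ for all $j$ and all $\mu\in\mathcal D$;
2. for all $\theta,\theta'$, some $S_j$ satisfies $|\log(p_{\theta'}/p_\theta)|\ge c|\theta'-\theta|$ throughout;
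3. for every $\theta$ and unit vector $u$, some $S_j$ satisfies $|u^\top s_\theta|\ge c$ throughout.

Proofs omitted from this section are in Appendix B.

### 4.2 The Estimator and Notation

The estimator has parameters $\lambda,\tau>0$ and a core $E\supseteq E_0$. Split $E^c$ into moderate and far outliers:
$$O=E^c\cap\{\tau M^2\le1\},\qquad F=E^c\cap\{\tau M^2>1\}.$$

**Step 1 (fit).** Define
$$a(x,G)=\mathbf 1_E(x)\log q_G(x)+\mathbf 1_O(x)\int\log p_\theta(x)\,G(d\theta).$$
Let $\hat G$ be a measurable maximizer of
$$P_na(\cdot,G)-\lambda\operatorname{Var}(G)\tag{1}$$
over all distributions on $\Theta$. It exists because (1) is weakly continuous on a compact metrizable set.

**Step 2 (pad).** Set
$$f=q_{\hat G}\,\mathbf 1_E+(1+\tau M^2)\,q_{\hat G}\,\mathbf 1_O+\bar p\,\mathbf 1_F.$$

**Step 3 (trim and normalize).** If some $S_j$ has $P_n(S_j)<b$, halve $f$ on the first such set. Output $\hat p(y\mid z)=f(z,y)/\int f(z,\cdot)\,d\nu$. The denominator is finite almost everywhere under each $\mu\in\mathcal D$. Where it is infinite, output any member of the model.

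For the analysis, fix $P\in\mathcal P$. By Fatou's lemma, $\theta\mapsto P\log(p_\theta/\bar p)\in[-\infty,0]$ is upper semicontinuous. Let $\theta^\star$ maximize it, and put $p^\star=p_{\theta^\star}$. Define the functions
$$\rho_G=\mathbf 1_E\Big(\frac{q_G}{p^\star}-1\Big),\qquad s=\mathbf 1_E\,s_{\theta^\star},\qquad e_\theta=\rho_{\delta_\theta}-(\theta-\theta^\star)^\top s,\qquad g_\theta=\mathbf 1_O\log\frac{p_\theta}{p^\star},$$
where $\delta_\theta$ is the point mass at $\theta$. On $E$ we have $\nabla e_\theta=(p_\theta/p^\star)s_\theta-s_{\theta^\star}$. Hence
$$|\nabla e_\theta|\le\omega(|\theta-\theta^\star|)\tag{2}$$
for a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ that depends only on $E$.

The fit is summarized by
$$h=\int(\theta-\theta^\star)\,d\hat G,\qquad v=\operatorname{Var}(\hat G),\qquad r^2=|h|^2+v=\int|\theta-\theta^\star|^2\,d\hat G.$$
We abbreviate $\rho=\rho_{\hat G}$ and set
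$$\Delta=P\big[a(\cdot,\delta_{\theta^\star})-a(\cdot,\hat G)\big],\qquad V=P[M^2\mathbf 1_O],\qquad J=P[ss^\top].$$

Call $P$ *covering* if $P(S_j)\ge b/2$ for every $j$. In that case $J\succeq(bc^2/2)I$ by Lemma 1, and we put
$$Z=\sqrt n\,J^{-1/2}(P_n-P)s.$$
Otherwise put $Z=0$. In both cases $Z$ is a normalized sum of centered vectors with covariance at most $I$. For fixed $E$, these vectors are bounded uniformly in $P$.

Finally, for $\beta,r_1>0$ define the nonnegative variables
$$W=\sup_{\theta\in\Theta}\big\{(P_n-P)g_\theta-\beta|\theta-\theta^\star|^2\big\},\qquad
W'=\sup_{\theta\in\Theta,\ |\theta-\theta^\star|\le r_1}\big\{(P_n-P)e_\theta-\beta|\theta-\theta^\star|^2\big\}.$$

### 4.3 Main Theorem

**Theorem 1 (Minimax Expected Risk).** Under Assumptions 1–3,
$$\lim_{n\to\infty}n\,\mathcal R_n=\frac d2 .$$

The first lemma accounts for Steps 2 and 3. Padding costs at most $\tau\eta_E$, and it earns at least $\tau V/2$.

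**Lemma 2.** Let $\Gamma=P(S_j)-4b$ if Step 3 halves $f$ on $S_j$, and let $\Gamma=0$ if nothing is halved. Then
$$\mathcal E_P(\hat p)\le\Delta+\Gamma-\frac{\tau V}2+\tau\eta_E .$$

The second lemma records the optimality of the fit. Inequality (4) is where randomization matters. It comes from mixing $\hat G$ with a point mass, and it supplies curvature $J$ in place of the Hessian.

**Lemma 3 (Optimality Inequalities).** For every sample,
$$\Delta\le W+\beta r^2+(P_n-P)\log(1+\rho)-\lambda v,\tag{3}$$
$$\Delta\le W+\beta r^2+P_n\frac{\rho}{1+\rho}-P\log(1+\rho)+\lambda(|h|^2-v).\tag{4}$$

Through Proposition 1 below, independence is used only via a Bernstein inequality (Appendix A). For every bounded $\varphi$ and $t\ge1$,
$$\Pr\Big(|(P_n-P)\varphi|>4\sqrt{tP\varphi^2/n}+4t\|\varphi\|_\infty/n\Big)\le2e^{-t}.\tag{B}$$

Let $\Omega_\gamma$ be the event that $|(P_n-P)\varphi|\le\gamma$ simultaneously for all the functions
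$$\mathbf 1_{S_j},\qquad \log(1+\rho_G),\qquad \frac{\rho_G}{1+\rho_G},\qquad e_\theta,\qquad (u^\top s)^2\quad(|u|=1).$$

**Lemma 4 (Uniform Law).** For each core $E$ and $\gamma>0$ there is $C$, independent of $n$ and $P$, such that (B) implies $\Pr(\Omega_\gamma^c)\le Ce^{-n/C}$.

The next lemma is the main step.

**Lemma 5 (Collapse Dichotomy).** For each $\varepsilon\in(0,1/2]$ there are $\lambda,\beta>0$ with the following property. For every core $E\supseteq E_0$ and $r_1>0$, there are $\gamma,C>0$ such that, for all $n$, $\tau$, $P$ and all samples,
$$\Delta+\Gamma\le W+W'+\frac{|Z|^2}{2(1-\varepsilon)n}+C\,\mathbf 1_{\Omega_\gamma^c}.$$

*Proof.* Write $L_0,R_0$ for the constants of $E_0$, and set
$$c_1=\min\Big\{1,\frac{c^2}{4L_0^2R_0^4}\Big\},\quad c_2=\frac{bc^2}{16R_0},\quad\lambda=\varepsilon c_2,\quad\beta=\min\Big\{\frac{c_1\lambda}4,\frac b{\operatorname{diam}(\Theta)^2}\Big\}.$$
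A radius $r_0$, depending only on $E$ and $\beta$, is fixed in Case 3. Take $\gamma=\min\{b/2,\beta,\beta r_0^2,\beta r_1^2\}$.

Since $\beta r^2\le b$, inequality (3) always gives $\Delta+\Gamma\le W+b+2\log R_E+1$. We may therefore assume that $\Omega_\gamma$ holds. Any halved set then has $P(S_j)<3b/2$. So $\Gamma\le-2b$ if halving occurs, and $\Gamma\le0$ in every case.

*Case 1: $P$ is not covering.* Some $P_n(S_j)$ is below $b$, so halving occurs. By (3),
$$\Delta+\Gamma\le W+b+\gamma-2b\le W.$$

*Case 2: $P$ is covering and $r>r_0$.* Suppose first that $v>c_1|h|^2$. Then $v\ge c_1r^2/2$, and (3) gives $\Delta\le W+\gamma-\beta r^2\le W$.

Suppose instead that $v\le c_1|h|^2$, and let $\bar\theta=\theta^\star+h\in\Theta$. On $E_0$, the ratio $p_\theta/p_{\bar\theta}$ is $L_0R_0$-Lipschitz in $\theta$ and is at least $1/R_0$. Thus
$$|\log(q_{\hat G}/p_{\bar\theta})|\le L_0R_0^2\sqrt v\le c|h|/2\quad\text{on }E_0.$$
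Put $\ell=\log(1+\rho)$. On the witness set separating $\bar\theta$ from $\theta^\star$, it follows that $|\ell|\ge c|h|/2$.

The function $\ell-\rho/(1+\rho)=e^{-\ell}-1+\ell$ is nonnegative everywhere and is at least $\ell^2/(2R_0)$ on $E_0$. Its $P$-mean is therefore at least $c_2|h|^2$. Using (4), $c_2\ge2\lambda$ and $|h|^2\ge r^2/2$, we obtain
$$\Delta\le W+\beta r^2+\gamma-(c_2-\lambda)|h|^2\le W+\gamma-\beta r^2\le W.$$

*Case 3: $P$ is covering and $r\le r_0$.* We have $\rho-h^\top s=\int e_\theta\,d\hat G$. Split this integral at $|\theta-\theta^\star|=\sqrt r$ and use (2):
$$|\rho-h^\top s|\le r\,\omega(\sqrt r)+\|\omega\|_\infty r^{3/2}.$$
Also $|h^\top s|\le L_Er$. Taylor's formula gives, as $r\to0$,
$$\frac\rho{1+\rho}=\rho-(h^\top s)^2+o(r^2),\qquad\log(1+\rho)=\rho-\tfrac12(h^\top s)^2+o(r^2),$$
uniformly in $x$, $\theta^\star$ and $\hat G$. Fix $r_0$ so that each remainder is at most $\beta r^2/2$ in absolute value when $r\le r_0$.

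On $\Omega_\gamma$ we have $P_n(h^\top s)^2\ge h^\top Jh-\beta r^2$. We also have
$$(P_n-P)e_\theta\le W'+\beta|\theta-\theta^\star|^2\quad\text{for all }\theta\in\Theta.$$
Within distance $r_1$ of $\theta^\star$ this is the definition of $W'$, and beyond it this follows from $\gamma\le\beta r_1^2$. Integrating against $\hat G$ and substituting into (4) yields
$$\Delta\le W+W'+h^\top(P_n-P)s-\tfrac12h^\top Jh+4\beta r^2+\lambda(|h|^2-v).$$
Since $4\beta\le\lambda$, the last two terms sum to at most $2\lambda|h|^2$. Since $J\succeq8c_2I$, this is at most $\frac\varepsilon2h^\top Jh$. Finally,
$$\sup_{h\in\mathbb R^d}\Big\{h^\top(P_n-P)s-\frac{1-\varepsilon}2h^\top Jh\Big\}=\frac{|Z|^2}{2(1-\varepsilon)n}.\qquad\square$$

It remains to control $W$ and $W'$.

**Lemma 6 (Offset Bound).** Assume (B). Let $\theta^\star\in\Theta'\subseteq\Theta$. Suppose that $\varphi_{\theta^\star}=0$ and $|\varphi_\theta-\varphi_{\theta'}|\le\Lambda|\theta-\theta'|$ on $\Theta'$, for a bounded function $\Lambda$ of $x$. Put
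$$U=n\sup_{\theta\in\Theta'}\big\{(P_n-P)\varphi_\theta-\beta|\theta-\theta^\star|^2\big\}.$$
There is $C_d$, depending only on $d$, such that for all $t\ge1$,
$$\Pr\Big(U>\frac{C_d}\beta\Big[tP\Lambda^2+\frac{t^2\|\Lambda\|_\infty^2}n\Big]\Big)\le e^{-t},\qquad
\mathbb EU\le\frac{C_d}\beta\Big[P\Lambda^2+\frac{\|\Lambda\|_\infty^2}n\Big].$$

The error caused by moderate outliers is thus of order $V/n$, while padding earns $\tau V/2$. Taking $\tau$ to be a large multiple of $1/n$ cancels that error for every $P$.

**Proposition 1.** For each $\varepsilon\in(0,1/2]$ there are $\lambda,A,C>0$ and a core $E$ such that the following holds. Let $1\le t\le n$ and $\tau=At/n$. For every $P\in\mathcal P$ and every sample satisfying (B),
$$n\,\mathcal E_P(\hat p)\le\frac{|Z|^2}{2(1-\varepsilon)}+Y,\qquad\text{where}\quad\Pr(Y>3\varepsilon t)\le2e^{-t}+Ce^{-n/C}.$$
If $t=1$, then also $\mathbb EY\le3\varepsilon+Cne^{-n/C}$.

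*Proof.* Take $\lambda,\beta$ from Lemma 5, and recall that they do not depend on $E$. Put $A=C_d/(\beta\varepsilon)$. Choose $E\supseteq E_0$ with $A\eta_E\le\varepsilon$, and then $r_1$ with $2A\,\omega(r_1)^2\le1$. Lemmas 2 and 5 give the claimed inequality with
$$Y=\big(nW-\tfrac12AtV\big)+nW'+\varepsilon t+Cn\mathbf 1_{\Omega_\gamma^c}.$$

Apply Lemma 6 to $W$ with $\Lambda=M\mathbf 1_O$. Here $P\Lambda^2=V$ and $\|\Lambda\|_\infty^2\le n/(At)$. With probability at least $1-e^{-t}$,
$$nW\le\varepsilon AtV+\varepsilon t\le\tfrac12AtV+\varepsilon t.$$
Apply it to $W'$ with the constant function $\Lambda=\omega(r_1)$. With probability at least $1-e^{-t}$, we get $nW'\le\varepsilon t$. When $t=1$, both bounds also hold in expectation. Lemma 4 controls the last term of $Y$. $\square$

*Proof of Theorem 1.* Take $t=1$ in Proposition 1. For independent data, $\mathbb E|Z|^2\le d$. Hence
$$\limsup_n n\mathcal R_n\le\frac d{2(1-\varepsilon)}+3\varepsilon.$$
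Let $\varepsilon\to0$. The matching lower bound uses only well-specified distributions and is proved in Appendix C. $\square$

## 5 High-Probability Guarantees at the Optimal Constant

A small expected excess risk does not imply a deviation bound here, because an improper predictor can have negative excess risk. Increasing the padding with the confidence level gives the sharp result. Let $\chi_d^2(\delta)$ denote the value that a $\chi^2_d$ variable exceeds with probability $\delta$.

**Theorem 2 (Minimax Quantiles).** Under Assumptions 1–3, for every sequence $\delta_n\in(0,1/2]$ with $\log(1/\delta_n)=o(n)$,
$$\mathcal R_{n,\delta_n}=(1+o(1))\,\frac{\chi^2_d(\delta_n)}{2n}.$$

*Proof.* We prove the upper bound here and the lower bound in Appendix C. By passing to subsequences, assume that $\delta_n\to\delta\in[0,1/2]$.

Suppose that $\delta>0$. Along any sequence of data distributions, Lindeberg's theorem shows that $Z$ has a subsequence converging in law to a centered Gaussian with covariance at most $I$. Proposition 1 with $t=\varepsilon^{-1/2}$ therefore gives
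$$\limsup_n\sup_P\Pr\Big(n\mathcal E_P(\hat p)>\frac x{2(1-\varepsilon)}+3\sqrt\varepsilon\Big)\le\Pr(\chi^2_d\ge x)+2e^{-1/\sqrt\varepsilon}.$$
For any $x>\chi_d^2(\delta)$, the right side is below $\delta$ for all small $\varepsilon$. Let $\varepsilon\to0$ and then $x\downarrow\chi^2_d(\delta)$.

Suppose that $\delta=0$, and put $\ell_n=\log(1/\delta_n)$. Then $\chi_d^2(\delta_n)\sim2\ell_n$. Take $t=2\ell_n$, so that $\Pr(Y>6\varepsilon\ell_n)=o(\delta_n)$.

Choose a finite set of unit vectors $u$ for which $|Z|\le(1+\varepsilon)\max_uu^\top Z$. The classical Bernstein inequality gives
$$\Pr(u^\top Z>x)\le\exp\Big(-\frac{x^2}{2+Kx/\sqrt n}\Big),$$
with $K$ independent of $n$ and $P$. At $x^2=2(1+\varepsilon)\ell_n$ this is $o(\delta_n)$. Outside an event of probability $o(\delta_n)$, uniformly in $P$,
$$n\mathcal E_P(\hat p)\le\Big(\frac{(1+\varepsilon)^3}{1-\varepsilon}+6\varepsilon\Big)\ell_n .$$
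Let $\varepsilon\to0$. $\square$

## 6 Assumptions: Verification, Necessity, and Relaxations

Proofs for this section are in Appendix D.

### 6.1 The Envelope and Identifiability Assumptions

**Lemma 7 (Sufficient Conditions).** Suppose that Assumption 1 holds. Assumptions 2 and 3 hold in each of the following cases.

1. For some $\mu$, the model is identifiable, has nonsingular Fisher information throughout $\Theta$, and satisfies $\int M^2\bar p\,d\nu\,d\mu<\infty$. The set $\mathcal D$ consists of laws whose density with respect to $\mu$ lies in a fixed interval $[1/K,K]$.
2. The model is logistic regression, and $\mathcal D=\{\mu:\int|z|^3d\mu\le K,\ \int zz^\top d\mu\succeq I/K\}$.

The first case includes every minimal exponential family with $\Theta$ in the interior of its natural parameter space. It also includes Cauchy and Student location–scale families on compact parameter sets.

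### 6.2 The Need to Leave the Model

An estimator is *proper* if it always outputs a member of the model. The next result shows that neither proper estimation nor Bayesian prediction can replace our procedure. Its two-point construction is of a kind familiar from aggregation theory (Catoni, 2004).

**Proposition 2.** The Cauchy location model with $\Theta=[-2,2]$ satisfies Assumptions 1–3. For this model there is $c'>0$ such that:

1. every proper estimator has $\sup_P\mathbb E\,\mathcal E_P\ge c'/\sqrt n$ for all $n$;
2. the Bayesian predictive density under the uniform prior has $\sup_P\mathbb E\,\mathcal E_P\ge c'/\sqrt n$ for infinitely many $n$.

The Bayesian predictor is itself of the form $q_G$. Its $G$ is fitted as though one parameter had been drawn for the whole dataset, whereas (1) redraws the parameter for each observation in the core.

### 6.3 The i.i.d. Assumption

Let the model consist of transition kernels $p_\theta(y'\mid y)$, and suppose that we observe one trajectory $y_0,\dots,y_n$. The real system may have hidden state.

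Call the system *$T_0$-admissible* if $y_i$ is a function of the state of a stationary Markov chain, the law of $y_0$ belongs to $\mathcal D$, and the kernel $Q$ of the chain satisfies
$$\|Q^{T_0}\psi\|_2\le\tfrac12\|\psi\|_2$$
for all centered $\psi$ that are square-integrable under the stationary law. For a predictor with memory $k$, define the excess risk on an independent stationary copy $(\tilde y_i)$ by
$$\mathcal E(q)=\sup_\theta\mathbb E\log\frac{p_\theta(\tilde y_k\mid\tilde y_{k-1})}{q(\tilde y_k\mid\tilde y_0,\dots,\tilde y_{k-1})}.$$

**Theorem 3 (Single Trajectory).** Suppose that Assumptions 1 and 3 hold and that the whole observation space is a core. For every $T_0$ and $\alpha>0$ there are an integer $k$, independent of $n$, and an estimator $\hat q$ with memory $k$ such that
$$\limsup_{n\to\infty}\ \sup_{T_0\text{-admissible systems}}n\,\mathbb E\,\mathcal E(\hat q)\le\frac d2+\alpha .$$

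The estimator redraws the parameter once every $k$ transitions. The matrix $J$ then includes the correlations between scores within a block, so these correlations no longer inflate the risk.

The constant cannot be lowered in general. If $p_\theta(y'\mid y)$ ignores $y$ and $\mathcal D$ contains the laws $p_\theta$, then well-specified independent sequences are admissible. On them, a predictor with memory $k$ is an estimator based on $n+k+1$ observations, and the lower bound of Appendix C applies.

## 7 Conclusion

For regular parametric models, arbitrary misspecification leaves the minimax excess log-loss unchanged to first order, both in expectation and at every subexponential confidence level. Fitting a distribution over parameters supplies the curvature that the information identity provides in a correct model. Padding pays for outliers, and trimming pays for lost identifiability.

These results hold for fixed $d$. The sample size at which they become accurate depends on the model and may be large, and we give no efficient algorithm for (1). Singular models, and deviation bounds or unbounded scores for dependent data, are not covered.

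## References

- Barron, A. (1987). Are Bayes rules consistent in information? *Open Problems in Communication and Computation*.
- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica*.
- Feder, M., Polyanskiy, Y. (2021). Sequential prediction under log-loss and misspecification. *COLT*.
- Fickinger, A., Bendahi, A., Russell, S. (2026). Statistical guarantees for offline domain randomization. *ICLR*; arXiv:2506.10133.
- Foster, D., Kale, S., Luo, H., Mohri, M., Sridharan, K. (2018). Logistic regression: the importance of being improper. *COLT*.
- Fushiki, T. (2005). Bootstrap prediction and Bayesian prediction under misspecified models. *Bernoulli*.
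- Grünwald, P., Kotłowski, W. (2010). Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. *ISIT*.
- Han, Y., Jana, S., Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inf. Theory*.
- Kiefer, J., Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*
- Lecué, G., Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.*
- Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*
- Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.*
- Masegosa, A. (2020). Learning under model misspecification: applications to variational and ensemble methods. *NeurIPS*.
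- Morningstar, W., Alemi, A., Dillon, J. (2022). PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. *AISTATS*.
- Mourtada, J., Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P., Netrapalli, P. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*.
- Takeuchi, J., Barron, A. (1998). Asymptotically minimax regret by Bayes mixtures. *ISIT*.
- Tiboni, G., Arndt, K., Kyrki, V. (2023). DROPO: sim-to-real transfer with offline domain randomization. *Robotics and Autonomous Systems*.
- van der Hoeven, D., Zhivotovskiy, N., Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. Preprint.
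- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vituri, S., Feder, M. (2024). Universal batch learning under the misspecification setting. Preprint.
- White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*.
- Ziemann, I., Tu, S., Pappas, G., Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. *ICML*.

## A Additional Preliminaries

The following standard operator argument (compare Lezaud, 1998) covers both independent samples and the blocks used in Theorem 3.

**Lemma 8.** Let $X_1,\dots,X_n$ be a stationary Markov chain with marginal $P$. Suppose that its kernel $K$ satisfies $\|K\psi\|_2\le\frac14\|\psi\|_2$ for all centered $\psi\in L^2(P)$. Then (B) holds.

*Proof.* Put $\varphi_0=\varphi-P\varphi$ and $\sigma^2=P\varphi^2$. We may assume $\sigma>0$. Let $|\zeta|\le1/(4\|\varphi\|_\infty)$, so that $|2\zeta\varphi_0|\le1$. Then
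$$Pe^{2\zeta\varphi_0}\le1+4\zeta^2\sigma^2,\qquad\|e^{2\zeta\varphi_0}-1\|_2\le4|\zeta|\sigma.$$
For a constant $u$ and a centered $\psi$, the function $K\psi$ is centered. Therefore
$$\begin{aligned}\|e^{\zeta\varphi_0}K(u+\psi)\|_2^2&\le u^2(1+4\zeta^2\sigma^2)+2|u||\zeta|\sigma\|\psi\|_2+\tfrac e{16}\|\psi\|_2^2\\&\le(1+6\zeta^2\sigma^2)\,\|u+\psi\|_2^2.\end{aligned}$$
Hence
$$\mathbb E e^{\zeta\sum_i\varphi_0(X_i)}=\langle1,(e^{\zeta\varphi_0}K)^n1\rangle\le e^{3n\zeta^2\sigma^2}.$$
Apply Markov's inequality with both signs of $\zeta$, taking $|\zeta|=\min\{\sqrt{t/(3n\sigma^2)},\,1/(4\|\varphi\|_\infty)\}$. $\square$

## B Omitted Proofs in Section 4

*Proof of Lemma 1.* For $\theta\ne\theta'$, put $u=(\theta'-\theta)/|\theta'-\theta|$ and
$$D_{\theta,\theta'}=\frac{\log(p_{\theta'}/p_\theta)}{|\theta'-\theta|}=\int_0^1u^\top s_{\theta+t(\theta'-\theta)}\,dt.$$
Then $|D_{\theta,\theta'}|\le M$. Since
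$$(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\tfrac14\,\bar p\,\log^2(p_{\theta'}/p_\theta),$$
Assumption 3 gives $\int D_{\theta,\theta'}^2\,\bar p\ge4c_{\rm id}$ under every $\mu\in\mathcal D$. Choose a core $E_0$ with $\eta_{E_0}\le2c_{\rm id}$, and let $L_0,R_0$ be its constants. Put $c^2=c_{\rm id}/(4R_0)$.

The integral formula defines a continuous map from the compact set of triples $(\theta,\theta',u)$ to the bounded functions on $E_0$, with the supremum norm. The family $\{D_{\theta,\theta'}\}$ is therefore covered by finitely many closed balls of radius $c$ centered at members $D_j$ of the family. These balls also cover its closure. The closure contains every $u^\top s_\theta$, because the interior of $\Theta$ is dense in $\Theta$.

Set $S_j=E_0\cap\{|D_j|\ge2c\}$. Properties 2 and 3 follow. Since $\int\underline p\le1$,
$$2c_{\rm id}\le R_0\int_{E_0}D_j^2\,\underline p\le4c^2R_0+L_0^2R_0\int_{S_j}\underline p .$$
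Property 1 follows with $8b=c_{\rm id}/(L_0^2R_0)$. $\square$

*Proof of Lemma 2.* Let $N(z)$ be the denominator in Step 3. We have $N\ge1/2$. On $F$ we have $\bar p\le\tau M^2\bar p$, so
$$N(z)\le1+\tau\int\mathbf 1_{E^c}M^2\bar p\,d\nu-\frac12\int\mathbf 1_{S_j}\,\underline p\,d\nu,$$
where the last term is present only if $f$ is halved on $S_j$. From $\log N\le N-1$ and Lemma 1,
$$P\log N\le\tau\eta_E-4b\,\mathbf 1\{\text{halving occurs}\}.$$

Because $M$ is bounded on $E\cup O$, the ratio $f/\bar p$ is bounded above and away from zero. Thus $\log(\bar p/\hat p)$ is $P$-integrable, and $\mathcal E_P(\hat p)=P\log(p^\star/\hat p)$.

Before halving, we have the pointwise bound
$$\log\frac{p^\star}f\le a(\cdot,\delta_{\theta^\star})-a(\cdot,\hat G)-\frac\tau2M^2\mathbf 1_O.$$
On $E$ it is an equality. On $O$ it follows from Jensen's inequality and $\log(1+u)\ge u/2$ for $u\in[0,1]$. On $F$ it follows from $p^\star\le\bar p$.

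Halving adds $P(S_j)\log2\le P(S_j)$ to the risk. Summing the three contributions proves the lemma. $\square$

*Proof of Lemma 3.* We have $\Delta=-P\log(1+\rho)-\int Pg_\theta\,d\hat G$. By the definition of $W$,
$$\int(P_n-P)g_\theta\,d\hat G\le W+\beta r^2.$$
Evaluate (1) at $(1-t)\hat G+t\delta_{\theta^\star}$ and subtract its value at $\delta_{\theta^\star}$. The result is
$$\Psi(t)=P_n\log\big(1+(1-t)\rho\big)+(1-t)\int P_ng_\theta\,d\hat G-\lambda\big[(1-t)v+t(1-t)|h|^2\big].$$
This function is maximized on $[0,1]$ at $t=0$. Hence $\Psi(0)\ge\Psi(1)=0$, and
$$-\Psi'(0)=P_n\frac\rho{1+\rho}+\int P_ng_\theta\,d\hat G+\lambda(|h|^2-v)\ge0.$$
Adding $\Psi(0)$ to $\Delta$ gives (3). Adding $-\Psi'(0)$ to $\Delta$ gives (4). $\square$

*Proof of Lemma 4.* We use the Lipschitz covering argument behind the uniform strong law of Fickinger et al. (2026). On $E$, the ratio $p_\theta/p^\star$ lies in $[1/R_E,R_E]$ and is $L_ER_E$-Lipschitz in $\theta$. Hence $G\mapsto\rho_G$ is Lipschitz from the 1-Wasserstein metric to the supremum norm, and its domain is compact.

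The functions $e_\theta$ and $(u^\top s)^2$ are likewise uniformly Lipschitz in $\theta$ and $u$. So the whole family is uniformly bounded and has a $(\gamma/3)$-net whose size is bounded independently of $\theta^\star$. Apply (B) on this net, with $t$ a small multiple of $n$, and take a union bound. Small $n$ is absorbed into $C$. $\square$

*Proof of Lemma 6.* Put $\sigma(t)=\sqrt{tP\Lambda^2/n}+t\|\Lambda\|_\infty/n$, which we may assume positive. Note that $\sigma(ut)\le u\sigma(t)$ for $u\ge1$.

Fix a radius $R$. For $i\ge1$, take a $2^{-i}R$-net of $\Theta'\cap B(\theta^\star,R)$ with at most $(3\cdot2^i)^d\le e^{2di}$ points. At level $0$ use $\{\theta^\star\}$. Link each point of level $i$ to a nearest point of level $i-1$, and apply (B) to the increment with $t+(2d+2)i$ in place of $t$.

The total failure probability is at most $\sum_{i\ge1}2e^{-t-2i}\le e^{-t}$. Summing along chains and using continuity in $\theta$ gives
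$$\sup_{|\theta-\theta^\star|\le R}|(P_n-P)\varphi_\theta|\le C'R\,\sigma(t),\qquad C'=16(2d+3).$$

Now apply this bound with $R_j=2^j\sigma(t)/\beta$ and with $t+j+1$ in place of $t$, for all $j\ge0$. The total failure probability is again at most $e^{-t}$. In the innermost ball, the offset process is at most $2C'\sigma(t)^2/\beta$. On the shell $R_{j-1}<|\theta-\theta^\star|\le R_j$, it is at most
$$\big[C'(j+2)2^j-4^{j-1}\big]\,\sigma(t)^2/\beta.$$
The bracket is bounded above uniformly in $j$. This proves the tail bound. Integrating it, and enlarging $C_d$, proves the expectation bound. $\square$

## C Omitted Lower Bounds in Sections 4 and 5

These bounds are classical in substance. We give the reduction needed for arbitrary improper predictors.

Fix $\mu\in\mathcal D$, and let $P_\theta=p_\theta\,d\nu\,d\mu\in\mathcal P$. Assumption 2 gives $\int M^2\bar p<\infty$. By dominated convergence, the model is differentiable in quadratic mean at interior points. By Assumption 3, its Fisher information is nonsingular. After an affine change of parameter, $0$ is interior and has Fisher information $I$.

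**Reduction to a smooth functional.** Fix $\varepsilon\in(0,1/4)$. Put $\varphi=s_0\mathbf 1\{M\le K\}$ and $m(\theta)=P_\theta\varphi$. For large $K$, the derivative $\dot m(0)=P_0[\varphi\varphi^\top]$ lies between $(1-\varepsilon)I$ and $I$.

For a predictor $q$, put $Q=q\,d\nu\,d\mu$ and $u=m(\theta)-Q\varphi$. The variational formula for relative entropy gives
$$\mathcal E_{P_\theta}(q)\ge\mathrm{KL}(P_\theta\|Q)\ge|u|^2-\log Qe^{u^\top(\varphi-Q\varphi)}.$$
If $|\theta|$ and this relative entropy are at most a small $\kappa>0$, Pinsker's inequality makes $Q$ close to $P_0$ in total variation. Then $u$ is small, and $\operatorname{Cov}_Q\varphi\preceq(1+\varepsilon/2)I$. Since $\varphi$ is bounded, the logarithm is at most $(1+\varepsilon)|u|^2/2$.

Every estimator $\hat p$ therefore yields a statistic $T_n=\int\varphi\,\hat p\,d\nu\,d\mu$ with
$$\mathcal E_{P_\theta}(\hat p)\ge\min\Big\{\kappa,\ \frac{1-\varepsilon}2|T_n-m(\theta)|^2\Big\}\qquad(|\theta|\le\kappa).\tag{5}$$

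**Expectation, and the case $\delta_n\to\delta>0$.** In the present setting, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states the following. For any statistics $T_n$ and any nonnegative loss $l$ with convex symmetric sublevel sets,
$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal H}\ \mathbb E_{u/\sqrt n}\,l\Big(\sqrt n\big(T_n-m(u/\sqrt n)\big)\Big)\ge\int l\,d\mathcal N\big(0,\dot m(0)^2\big).$$
The squared norm of this Gaussian stochastically dominates $(1-\varepsilon)^2\chi_d^2$.

Use (5) with $l(w)=\min\{|w|^2,K'\}$ and let $K'\to\infty$. This gives $\liminf2n\mathcal R_n\ge(1-\varepsilon)^3d$.

Use (5) with $l(w)=\mathbf 1\{|w|^2>x\}$ for $x<(1-\varepsilon)^2\chi_d^2(\delta)$. This gives $\liminf2n\mathcal R_{n,\delta_n}\ge(1-\varepsilon)^3\chi_d^2(\delta)$.

**The case $\delta_n\to0$.** Let $\ell_n=\log(1/\delta_n)$. Take $\theta_\pm=\pm\alpha_nu$ for a fixed unit vector $u$, where $\alpha_n^2=2(1-\varepsilon)\ell_n/n\to0$. For large $n$, the events
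$$B_\pm=\{|T_n-m(\theta_\pm)|>(1-2\varepsilon)\alpha_n\}$$
cover the sample space. One of them, say $B_+$, has $P_0^n$-probability at least $1/2$.

Put $w=\log(p_{\theta_+}/p_0)$. We have $0\le p_0(e^w-1-w)\le\frac12\alpha_n^2M^2\bar p$. Dominated convergence gives
$$-P_0w=P_0(e^w-1-w)=(1+o(1))\,\alpha_n^2/2.$$
Also $P_0w^2=O(\alpha_n^2)$. By Chebyshev's inequality, $\sum_iw(X_i)\ge-(1-\varepsilon/2)\ell_n$ with $P_0^n$-probability tending to one. Consequently, for large $n$,
$$P_{\theta_+}^n(B_+)\ge\tfrac14e^{-(1-\varepsilon/2)\ell_n}>\delta_n.$$
By (5), $n\mathcal R_{n,\delta_n}\ge(1-\varepsilon)^2(1-2\varepsilon)^2\ell_n$.

Letting $\varepsilon\to0$ in each case completes the proofs of Theorems 1 and 2. $\square$

## D Omitted Proofs in Section 6

*Proof of Lemma 7.* In the first case, push the finite measure $M^2\bar p\,d\nu\,d\mu$ forward by $x\mapsto s_\cdot(x)$ to the separable Banach space $C(\Theta;\mathbb R^d)$. The image measure is tight, and preimages of compact sets are cores. This gives Assumption 2 for $\mu$.

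If Assumption 3 failed for $\mu$, there would be pairs $\theta_i\ne\theta_i'$ whose squared Hellinger distance is $o(|\theta_i-\theta_i'|^2)$. Pass to a subsequence along which both points and the direction of their difference converge. Fatou's lemma contradicts identifiability if the limits differ, and contradicts nonsingularity if they coincide. Both assumptions persist under density ratios in $[1/K,K]$.

In the second case, $y\in\{-1,1\}$, $M\le|z|$ and $\bar p\le1$. The set $E=\{|z|\le R\}$ is a core with $\eta_E\le2K/R$. For $R=2K^2$,
$$\int_{|z|\le R}zz^\top d\mu\succeq I/(2K).$$
The square root of the logistic function has derivative bounded away from zero on bounded intervals. Assumption 3 follows. $\square$

*Proof of Proposition 2.* The assumptions follow from Lemma 7. Let $P^{(\alpha)}$ put mass $\frac12+\alpha$ at $2$ and mass $\frac12-\alpha$ at $-2$. Then
$$P^{(\alpha)}\log p_\theta=\Phi_0(\theta)+\alpha D(\theta),\qquad\Phi_0(\theta)=-\log\pi-\tfrac12\log\big((\theta^2-3)^2+16\big),$$
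where $D(\theta)=\log(p_\theta(2)/p_\theta(-2))$ is odd and $D^\star=D(\sqrt3)>0$. The only global maxima of $\Phi_0$ are $\pm\sqrt3$, and both are nondegenerate. Therefore $\Phi(\alpha)=\max_\theta P^{(\alpha)}\log p_\theta$ satisfies
$$0\le\Phi(\alpha)-\Phi(0)-D^\star|\alpha|\le C\alpha^2\qquad(|\alpha|\le1/2).\tag{6}$$

For every $\theta$, the excess risks of $p_\theta$ under $P^{(\alpha)}$ and $P^{(-\alpha)}$ are nonnegative and sum to at least $2D^\star|\alpha|$. At $\alpha=1/(8\sqrt n)$, Pinsker's inequality bounds the total variation distance between the two sample laws away from one. Integrating the sum of the risks against their common part proves the first claim.

For the second claim, let $m_n$ be the Bayesian marginal density of the sample. Let $\hat\alpha$ be the observed frequency of $2$ minus $1/2$. Because the score is bounded, $\log m_n=n\Phi(\hat\alpha)+O(\log n)$.

By the chain rule and (6), for $\alpha>0$ the expected excess risks at sample sizes $0,\dots,n-1$ sum to
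$$\Sigma_n=n\Phi(\alpha)-\mathbb E\log m_n=-2D^\star n\,\mathbb E(-\hat\alpha)_++O(n\alpha^2+\log n).$$
Take $n_K=\lceil K/\alpha^2\rceil$ and let $\alpha\to0$. The central limit theorem and boundedness of second moments give $\alpha\Sigma_{n_K}\to-2D^\star\Xi(K)$, where
$$\Xi(K)=\sqrt K\;\mathbb E\big(\tfrac12\xi-\sqrt K\big)_+,\qquad\xi\sim\mathcal N(0,1).$$
We have $\Xi(1)>0$ and $\Xi(K)\to0$ as $K\to\infty$. For a fixed large $K$, the difference $\Sigma_{n_K}-\Sigma_{n_1}$ is thus at least a positive constant times $1/\alpha$.

This difference has $O(\alpha^{-2})$ terms. One of them, at some $n\ge\alpha^{-2}$, is therefore at least $c'\alpha\ge c'/\sqrt n$. $\square$

*Proof of Theorem 3.* Choose integers $k$ and $g\ge2T_0$. Extract $m=\lfloor n/(k+g)\rfloor$ blocks of $k$ transitions, separated by gaps of $g$ transitions. Treat the first state of a block as its covariate and the next $k$ states as its response. The block model is
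$$p_\theta^{(k)}(y_1,\dots,y_k\mid y_0)=\prod_{j=1}^kp_\theta(y_j\mid y_{j-1}).$$
Its whole observation space is a core. It satisfies Assumption 3 because marginalization cannot increase Hellinger distance.

The corresponding blocks of hidden states form a stationary Markov chain. Its kernel first conditions a function of a block on the block's initial state, and then applies $Q^g$. On centered functions it therefore has norm at most
$$\varrho=2^{-\lfloor g/T_0\rfloor}\le1/4.$$
Lemma 8 gives (B). Summing covariances coordinatewise gives $\mathbb E|Z|^2\le d(1+\varrho)/(1-\varrho)$. Proposition 1 with $t=1$ now provides a block predictor $\hat p$ satisfying, uniformly over admissible systems,
$$m\,\mathbb E\,\mathcal E_{\rm block}(\hat p)\le\frac{d(1+\varrho)}{2(1-\varepsilon)(1-\varrho)}+3\varepsilon+o(1).$$

Factor $\hat p$ into conditional densities $\hat p_j(y_j\mid y_0,\dots,y_{j-1})$, and define
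$$\hat q(y_k\mid y_0,\dots,y_{k-1})=\frac1k\sum_{j=1}^k\hat p_j(y_k\mid y_{k-j},\dots,y_{k-1}).$$
We may take $E$ to be the whole space in Proposition 1. Then $\hat p/p_\theta^{(k)}$ is bounded above and away from zero, so all the log-ratios involved are bounded. Jensen's inequality, stationarity and the chain rule give
$$\mathcal E(\hat q)\le\frac1k\,\mathcal E_{\rm block}(\hat p).$$
Since $n/(km)\to1+g/k$,
$$\limsup_n\ \sup\ n\,\mathbb E\,\mathcal E(\hat q)\le\Big(1+\frac gk\Big)\Big(\frac{d(1+\varrho)}{2(1-\varepsilon)(1-\varrho)}+3\varepsilon\Big).$$
Choose $g$ large, then $k$ large, and then $\varepsilon$ small. $\square$
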